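# DISMap: Coherent Counting over Overlapping Regions, with Sharp Worst-Case Costs for Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Detector-based importance sampling estimates object counts in $k$ overlapping regions from one set of $n$ screened images, but the estimates need not add up. We study the cost of requiring all of them to be sums of a single count map. We propose DISMap, an exactly unbiased map computed from the same sample as $k$-DISCount. Suppose importance weights lie in $[0,1]$ and the detector total is normalized to one. Then the variance of DISMap on every region exceeds the first-order variance of $k$-DISCount by at most $(\frac12\ln k+\frac14\ln n+\frac12)/n^2$. When $\ln n\ll\ln k\ll n$, the constant $\frac12$ is optimal in the worst case over region families, even for biased procedures that choose labels adaptively.

A *non-negative* map costs much more. When $\ln n\ll\ln k\ll\sqrt n$, the best possible worst-case inflation of mean squared error, over regions with first-order variance at least $n^{-3/2}$, is a factor $(2+o(1))\ln k$. For date ranges and hierarchies we give a non-negative map that avoids this factor.

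## 1 Introduction

Counts derived from large image collections are usually reported at several resolutions at once. A damage assessment lists buildings by town, district and flood zone, and a migration study lists birds by week and season. Readers expect these numbers to describe one underlying map, so that they can be added and subtracted without contradiction.

Perez, Maji and Sheldon [1] proposed $k$-DISCount for such problems. It samples images in proportion to a detector's counts, has a person screen them, and rescales the detector's total in each region by that region's own correction factor. Its variance depends only on how the detector's error varies *inside* the region.

Separate corrections, however, give contradictory answers. Suppose the detector finds 100 objects in each half of a study area, and the true counts are zero throughout the west and twice the detector's throughout the east. If three samples fall in the west and one in the east, $k$-DISCount reports 200 objects in the east and 100 in the whole area. Plain importance sampling has no such contradictions, but it has sampling error on subregions even when the detector is perfect.

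We ask whether one map can be as accurate, region by region, as $k$ separate corrections. We make four contributions.

First, we construct an unbiased map whose variance matches that of $k$-DISCount up to $O(\ln(kn)/n^2)$ for bounded weights, with a variant for unbounded weights. The number of regions may be nearly exponential in $n$. In contrast, every method that only reweights the sample can fail with $8n$ regions.

Second, we determine the worst-case price of coherence. For weights in $[0,1]$ and $\ln n\ll\ln k\ll n$, it is an additive $(\frac12+o(1))\ln k/n^2$.

Third, we determine the worst-case price of non-negativity. For the same weights and $\ln n\ll\ln k\ll\sqrt n$, it is a *multiplicative* $(2+o(1))\ln k$ on regions whose variance is not very small. Thus any two of additivity, non-negativity and the first-order accuracy of $k$-DISCount are achievable, but in general not all three. Both lower bounds allow any use of the $n$ labels, including retraining the detector and choosing images adaptively.

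Fourth, for bounded weights we achieve all three when the regions are intervals or form a hierarchy. This covers the region families in the experiments of [1].

## 2 Related Work

DISCount [1] builds on IS-Count [2]. Active inference [3] and active measurement [4] update a predictor as labels arrive and correct it by importance sampling. We use the same martingale device to obtain unbiasedness. Aronow and Lopatto [5] find minimax unbiased strategies for a single total of bounded outcomes.

Survey statisticians obtain coherent tables by calibrating one set of sample weights to known totals [6]. The efficiency theory for calibration and for least-squares control variates lets the number of constraints grow, but more slowly than the sample size [7, 8]. Claim 2 shows that some such restriction is unavoidable for reweighting. Forecast reconciliation [9] projects incoherent estimates using their error covariance, which here is unknown and may have dimension far above $n$. In differential privacy, Abowd et al. [10] showed that releasing non-negative microdata forces a logarithmic loss of accuracy. Claim 8 is similar in spirit, but involves no privacy constraint.

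Our upper bound uses known tools from online learning: Vovk's aggregating algorithm [11] and specialists, or sleeping experts [12]. Specialists are a standard route to multi-group prediction guarantees [13, 14]; see [15] for recent sample complexity bounds. The closest application we know is by Noarov et al. [16], who use them to choose treatment probabilities with variance guarantees on overlapping groups. Lower bounds for prediction do not transfer to our problem, because a map can have accurate regional sums while predicting individual images poorly.

Our lower bounds adapt the random codebook argument behind soft covering [17, 18]. The factor $2\ln k$ is familiar from Gaussian thresholding [19]. To our knowledge, the minimax costs of coherence and non-negativity established here are new.

## 3 DISMap: Coherent Detector-Based Counting

Let $\Omega$ be a finite set of units with unknown counts $f(s)\ge0$ and known detector counts $g(s)>0$. Write $F(S)$ and $G(S)$ for their sums over $S$, and normalize so that $G(\Omega)=1$. The importance weight is $w(s)=f(s)/g(s)$. We are given a family $\mathcal S$ of at most $k$ nonempty regions. For each region define
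$$
\mu(S)=\frac{F(S)}{G(S)},\qquad V(S)=\sum_{s\in S}g(s)\big(w(s)-\mu(S)\big)^2,\qquad \sigma^2(S)=\frac{V(S)}{G(S)}.
$$

The *DISCount sample* consists of independent draws $s_1,\dots,s_n\sim g$, with weights $w_t=w(s_t)$. Let $n(S)$ be the number of draws in $S$.

Estimates are *coherent* if there is a map $\hat f:\Omega\to\mathbb R$ with $\hat F(S)=\sum_{s\in S}\hat f(s)$ for all regions. We write $\operatorname{MSE}(S)=\mathbb E(\hat F(S)-F(S))^2$. All proofs appear in the appendix.

### 3.1 Baseline Estimators

**$k$-DISCount [1].** The estimate $\hat F_{k\mathrm{DIS}}(S)$ is $G(S)$ times the average sampled weight in $S$, or zero if $n(S)=0$. Its variance is $V(S)/n$ to first order [1], and this is our benchmark. Its second-order term does not depend on $k$.

**Claim 1.** *If $0\le w\le B$, then $k$-DISCount satisfies $\operatorname{MSE}(S)\le V(S)/n+1.3B^2/n^2$.*

**Reweighting.** Plain importance sampling, raking and calibration weighting produce maps that vanish on unlabeled units. In general such maps cannot meet the benchmark.

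**Claim 2.** *For each $n$ there is a problem with at most $8n$ regions and a perfect detector, so that $V\equiv0$, on which every random map supported on at most $n$ units has $\operatorname{MSE}(S)\ge 1/(32n)$ for some region.*

### 3.2 DISMap

We merge the regional correction factors into one function $h_t$, computed from the first $t-1$ labels, and use it as a control variate for label $t$. The DISMap estimator is
$$
\hat f(s)=\frac1n\sum_{t=1}^n\Big(g(s)h_t(s)+\mathbb I[s_t=s]\,\big(w_t-h_t(s)\big)\Big).\tag{1}
$$

There are two parameters, $0<B\le M$. Let $c_{S,t}$ be the average weight of the samples in $S$ before time $t$, truncated above at $B$, or $B/2$ if there are none. Each region holds a score $W_{S,t}$, with $W_{S,1}=1$. Set
$$
h_t(s)=\frac M2+\frac M4\ln\frac{\sum_{S\ni s}W_{S,t}\,e^{-2(M-c_{S,t})^2/M^2}}{\sum_{S\ni s}W_{S,t}\,e^{-2c_{S,t}^2/M^2}},\tag{2}
$$
with $h_t(s)=0$ if no region contains $s$. After observing $w_t$, put $y_t=\min(w_t,M)$ and update the regions containing $s_t$ by
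$$
W_{S,t+1}=W_{S,t}\exp\Big(\frac{2}{M^2}\big[(y_t-h_t(s_t))^2-(y_t-c_{S,t})^2\big]\Big).\tag{3}
$$
Other scores are unchanged. A region therefore gains influence when its own correction predicts a new label better than the merged one. The whole map takes $O(nk|\Omega|)$ operations.

**Claim 3.** *DISMap is coherent, and $\mathbb E\hat f(s)=f(s)$ for every $f$ and $s$. For each $S\in\mathcal S$:*

*(a) If $M=B$ and $w\le B$ on $S$, then*
$$
\operatorname{Var}\hat F(S)\le\frac{V(S)}n+\frac{B^2}{n^2}\Big(\frac{\ln k}{2}+\frac{\ln n}{4}+\frac12\Big).
$$

*(b) If $M=B(1+\frac1{2\eta})$ with $0<\eta\le1$, and $\mu(S)\le B$, then with no bound on individual weights,*
$$
\operatorname{Var}\hat F(S)\le(1+\eta)^2\,\frac{V(S)}n+\frac{B^2(2\ln k+3)}{\eta^2n^2}.
$$

*For any set covered by regions that satisfy these hypotheses, the variance is at most the sum of their bounds.*

Neither bound depends on the detector's errors outside $S$. By the last sentence, DISMap also competes with every post-stratification of $S$ into other regions, which can be much more accurate than one correction factor for $S$.

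For geometric families, such as all disks or rectangles, the number of regions can be removed from the bound.

**Claim 4.** *If $\mathcal S$ has VC dimension $d\ge1$ and $0\le w\le B$, then DISMap run on a suitable subfamily has $\operatorname{Var}\hat F(S)\le V(S)/n+O(B^2d\ln(2n)/n^2)$ for all $S\in\mathcal S$.*

### 3.3 Non-Negative Maps

The map (1) can be negative at a sampled unit. To obtain a non-negative map, we can instead fit one to confidence intervals.

Let $\ell=\ln(4kn^2)$, and let $\hat\sigma^2(S)$ be the unbiased sample variance of the weights in $S$. Define
$$
r(S)=G(S)\left(\sqrt{\frac{2\ell\,\hat\sigma^2(S)}{n(S)}}+\frac{7B\ell}{3(n(S)-1)}\right)
$$
if $n(S)\ge2$, and $r(S)=BG(S)$ otherwise. By linear programming, find $\hat f\ge0$ with $|\hat F(S)-\hat F_{k\mathrm{DIS}}(S)|\le r(S)$ for all regions. Return the zero map if there is none.

**Claim 5.** *If $0\le w\le B$, this map satisfies, for every region,*
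$$
\sqrt{\operatorname{MSE}(S)}\le\big(1+\sqrt{2\ell}\big)\sqrt{V(S)/n}+11B\ell/n.
$$

The factor $\sqrt{2\ell}$ can be avoided when the regions are intervals in some ordering of $\Omega$. This includes date ranges and, by a depth-first ordering, every hierarchy of nested or disjoint regions.

**Claim 6.** *If the regions are intervals and $0\le w\le B$, a non-negative map computed from the DISCount sample satisfies, for every region,*
$$
\sqrt{\operatorname{MSE}(S)}\le\sqrt{V(S)/n}+O\big(B\ln(2kn)/n\big).
$$

The maps in Claims 5 and 6 may be biased.

## 4 Evaluation Setup

We compare these estimators with all possible uses of the labeling budget, taking $B=1$.

A *problem* is a triple $(\Omega,g,\mathcal S)$ with at most $k$ regions. A *procedure* knows the problem, labels at most $n$ units, and outputs a map. It may be randomized and biased, and may choose each unit after seeing the earlier labels. It is *non-negative* if its map always is.

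We measure additive and multiplicative loss against the benchmark:
$$
\mathsf{Excess}(n,k)=\sup_{\text{problems}}\ \inf_{\text{procedures}}\ \sup_{w,\,S}\ n^2\Big(\operatorname{MSE}(S)-\frac{V(S)}n\Big),
$$
$$
\mathsf{Inflation}^+(n,k)=\sup_{\text{problems}}\ \inf_{\substack{\text{non-negative}\\ \text{procedures}}}\ \sup_{\substack{w,\,S\\ V(S)\ge n^{-1/2}}}\ \frac{\operatorname{MSE}(S)}{V(S)/n}.
$$
Here $w$ ranges over $[0,1]^\Omega$ and $S$ over $\mathcal S$. The condition on $V(S)$ keeps second-order terms from dominating the ratio. We write $a\ll b$ for $a/b\to0$.

## 5 Results

**DISMap attains the optimal second-order constant.** Without coherence, the excess is at most $1.3$ by Claim 1. With coherence it grows with the number of regions.

**Claim 7.** *If $n\to\infty$ and $\ln n\ll\ln k\ll n$, then*
$$
\mathsf{Excess}(n,k)=\big(\tfrac12+o(1)\big)\ln k.
$$

DISMap attains this value, so neither bias nor adaptive labeling improves the constant.

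**Non-negativity changes the first-order error.** In the regime of the next claim, both $k$-DISCount and DISMap have $\operatorname{MSE}(S)\le(1+o(1))V(S)/n$ whenever $V(S)\ge n^{-1/2}$.

**Claim 8.** *If $n\to\infty$ and $\ln n\ll\ln k\ll\sqrt n$, then*
$$
\mathsf{Inflation}^+(n,k)=(2+o(1))\ln k.
$$

The map of Claim 5 attains this value.

The hard case is a *good* detector whose only errors are rare false positives. One screened false positive is evidence of many unscreened ones, so it should lower the count of every region that contains it. In a rich family, the only unit those regions reliably share is the screened unit itself. A signed map puts a large negative value there, while a non-negative map can only put zero.

**The lower bounds persist with fewer regions than labels.** For the sampling design of [1], $k$ need not exceed $n$.

**Claim 9.** *Fix $\delta>0$. For all sufficiently large $k$ and every $n\ge\lceil(\ln k)^3\rceil$, there are two problems with at most $k$ regions with the following properties.*

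*(a) On the first, every map computed from the DISCount sample has, for some $w\in\{0,1\}^\Omega$ and some region,*
$$
\operatorname{MSE}(S)\ge V(S)/n+(\tfrac12-\delta)\ln k/n^2.
$$

*(b) On the second, every non-negative map computed from the DISCount sample has, for some $w\in\{0,1\}^\Omega$ and some region with $nV(S)\ge(\ln k)^{3/2}$,*
$$
\operatorname{MSE}(S)\ge(2-\delta)\ln k\cdot V(S)/n.
$$

## 6 Discussion and Conclusion

For bounded weights, one unbiased map can replace nearly exponentially many regional corrections at a second-order cost. Forbidding negative entries can multiply the mean squared error by about $2\ln k$, however the labels are collected. Negative entries in such a map should therefore be read as sampling corrections, and removing them can be costly.

The sharp constants are asymptotic, assume bounded weights, and are worst-case over region families. Particular families can be cheaper, as Claim 6 shows. We have not characterized the families for which non-negativity is free to first order, and we have not evaluated DISMap empirically.

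## A Derivations

When the region is fixed we write $F,G,V,\mu,\sigma$ without the argument $S$.

### A.1 Baseline Estimators

For $m\sim\text{Binomial}(n,G)$, the binomial theorem gives
$$
\mathbb E\frac1{m+1}\le\frac1{nG},\qquad \mathbb E\frac1{(m+1)(m+2)}\le\frac1{(nG)^2}.\tag{4}
$$
Since $\frac1m\le\frac1{m+1}+\frac3{(m+1)(m+2)}$ for $m\ge1$, and $\sigma^2\le B^2/4$ when $0\le w\le B$,
$$
G^2\sigma^2\,\mathbb E\Big[\frac{\mathbb I[m\ge1]}m\Big]\le\frac Vn+\frac{3B^2}{4n^2}.\tag{5}
$$

*Proof of Claim 1.* Given $n(S)=m\ge1$, the estimate is unbiased with variance $G^2\sigma^2/m$. The event $n(S)=0$ contributes
$$
F^2(1-G)^n\le B^2G^2e^{-nG}\le4e^{-2}B^2/n^2.
$$
Add (5) and note that $\frac34+4e^{-2}<1.3$. ∎

*Proof of Claim 2.* Let $\Omega=\mathbb F_2^j$ have size $N\in[2n,4n)$, and let $f=g=1/N$. The regions are the nonempty sets $\{\chi=1\}$ and $\{\chi=-1\}$, where $\chi$ ranges over the $N$ characters. The error $e=\hat f-f$ equals $-1/N$ on at least $N/2$ units. By Parseval's identity,
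$$
\frac1N\sum_\chi\langle e,\chi\rangle^2=\|e\|_2^2\ge\frac1{2N}\ge\frac1{8n}.
$$
So $\mathbb E\langle e,\chi\rangle^2\ge1/(8n)$ for some $\chi$. This inner product is the difference of the errors on $\{\chi=1\}$ and $\{\chi=-1\}$. One of these therefore has mean square at least $1/(32n)$. ∎

### A.2 DISMap

A *specialist* is a region $S$ together with predictions $c_t\in[0,M]$ determined before time $t$. Equations (2) and (3) make sense for any list of specialists. The following regret bound is known [11, 12]. We include a short proof.

**Lemma 1.** *With $K$ specialists, $h_t$ takes values in $[0,M]$, and every specialist $(S,c)$ satisfies, on every sample sequence,*
$$
\sum_{t:s_t\in S}\big[(y_t-h_t(s_t))^2-(y_t-c_t)^2\big]\le\frac{M^2}2\ln K.
$$

*Proof.* Rescale so that $M=1$. Corresponding terms in the numerator and denominator of (2) have ratio $e^{4c-2}\in[e^{-2},e^2]$. Hence $h_t\in[0,1]$.

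Fix a round and write $h=h_t(s_t)$. Let $q_i$ be the normalized scores of the specialists containing $s_t$, and $c_i$ their predictions. Update (3) multiplies their total score by $\Phi(y_t)$, where
$$
\Phi(y)=\sum_iq_i\exp\big(4(y-h)(c_i-h)-2(c_i-h)^2\big).
$$
Equation (2) says exactly that $\Phi(0)=\Phi(1)$.

For $Y\sim\text{Bernoulli}(h)$, Hoeffding's lemma gives $\mathbb Ee^{\lambda(Y-h)}\le e^{\lambda^2/8}$, so $\mathbb E\Phi(Y)\le1$. Thus $\Phi(0)=\Phi(1)\le1$, and convexity gives $\Phi\le1$ on $[0,1]$.

The total score never increases, so each final score is at most $K$. Taking logarithms gives the result. ∎

*Proof of Claim 3.* Given the first $t-1$ samples, term $t$ of (1) has expectation
$$
g(s)h_t(s)+g(s)\big(w(s)-h_t(s)\big)=f(s).
$$
This proves unbiasedness. It also shows that, for every $A\subseteq\Omega$, the error $\hat F(A)-F(A)$ is an average of martingale differences. Bounding each conditional variance by a second moment gives
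$$
n^2\operatorname{Var}\hat F(A)\le L(A):=\mathbb E\sum_{t:s_t\in A}(w_t-h_t(s_t))^2.\tag{6}
$$
The function $L$ is a non-negative measure. All remaining assertions therefore follow from bounds on $L(S)$ for single regions.

We first bound the loss of the region's own correction factor. Let $a_j$ be the mean of $(c_{S,t}-\mu)^2$ given that $j$ earlier samples lie in $S$. It does not depend on $t$. Since $s_t$ is independent of the past,
$$
L^*(S):=\mathbb E\sum_{t:s_t\in S}(w_t-c_{S,t})^2=nV+\sum_{j=0}^{n-1}\Pr[n(S)>j]\,a_j.
$$
In both parts of the claim $\mu\in[0,B]$, so truncation cannot increase the distance to $\mu$. Hence $a_0\le B^2/4$, and $a_j\le\min(B^2,\sigma^2/j)$ for $j\ge1$.

*(a)* Here $\sigma^2\le B^2/4$, so $L^*(S)\le nV+B^2(2+\ln n)/4$. Also $y_t=w_t$ whenever $s_t\in S$, so Lemma 1 gives $L(S)\le L^*(S)+\frac12B^2\ln k$.

*(b)* Use $a_j\le B\sigma/\sqrt j$ and $\mathbb E\sqrt{n(S)}\le\sqrt{nG}$ to get
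$$
L^*(S)\le nV+\frac{B^2}4+2B\sqrt{nV}\le(1+\eta)nV+\frac{5B^2}{4\eta}.
$$
For $y=\min(w,M)$, $h\ge0$ and $c\le B$,
$$
(w-h)^2-(w-c)^2=(y-h)^2-(y-c)^2+2(w-y)(c-h),
$$
and the last term is at most $2B(w-M)_+$. If $w>M$, then
$$
(w-c)^2\ge(w-B)^2\ge4(w-M)(M-B)=2B(w-M)/\eta.
$$
So the last term is always at most $\eta(w-c)^2$. Lemma 1 now gives
$$
L(S)\le(1+\eta)L^*(S)+\tfrac12M^2\ln k.
$$
Substituting $M\le3B/(2\eta)$ and $\eta\le1$ finishes the proof. ∎

*Proof of Claim 4.* Haussler's packing bound [20] implies that, under any probability measure, a family of VC dimension $d$ has an $\epsilon$-cover in symmetric difference by at most $e(d+1)(2e/\epsilon)^d$ of its members. Run DISMap with $M=B$ on such a cover for $g$, with $\epsilon=1/n$.

Given $S$, choose $S'$ in the cover with $G(S\triangle S')\le1/n$. Then $L(S)\le L(S')+B^2$, and
$$
V(S')\le\sum_{s\in S'}g(s)\big(w(s)-\mu(S)\big)^2\le V(S)+B^2/n.
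$$
Combine (6) with the bound on $L(S')$ from part (a). ∎

### A.3 Non-Negative Maps

*Proof of Claim 5.* We use Theorem 4 of [21]. For $m\ge2$ i.i.d. variables in $[0,1]$ with unbiased sample variance $\hat\sigma^2$, with probability at least $1-\delta$ the mean exceeds the sample mean by at most
$$
\sqrt{\frac{2\hat\sigma^2\ln(2/\delta)}m}+\frac{7\ln(2/\delta)}{3(m-1)}.
$$
Apply it to both tails of every region, conditionally on $n(S)$, with $\delta=1/(2kn^2)$. When $n(S)\le1$, the true $f$ satisfies the constraint automatically. So $f$ is feasible with probability at least $1-n^{-2}$.

If the program is feasible, the error is at most $|\hat F_{k\mathrm{DIS}}(S)-F|+r(S)$. Otherwise it is at most $B$. By Claim 1 and the triangle inequality in $L^2$,
$$
\sqrt{\operatorname{MSE}(S)}\le\sqrt{V/n}+2.15B/n+\sqrt{\mathbb E\,r(S)^2}.
$$

By (5), the square-root term of $r(S)$ has $L^2$ norm at most $\sqrt{2\ell V/n}+B\sqrt{1.5\ell}/n$. With $m=n(S)$, the rest of $r(S)$, including the case $m\le1$, is at most
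$$
\tfrac73B\ell G\sqrt{\frac{12}{(m+1)(m+2)}}.
$$
By (4) this has $L^2$ norm at most $8.1B\ell/n$. Since $\ell\ge\ln4$, the terms of order $1/n$ total at most $11B\ell/n$. ∎

*Proof of Claim 6.* Take $B=1$. The endpoints of the regions and of $\Omega$ give at most $2k+2$ cut points. Let $\mathcal I$ consist of all intervals between cut points. Run (1)–(3) with $M=1$ and two specialists for each $I\in\mathcal I$: its running correction factor and the constant zero. There are $K\le4(k+1)^2$ specialists, and Claim 3(a) holds with $K$ in place of $k$.

We show that no interval receives a very negative estimate. Fix $I\in\mathcal I$, and put
$$
H_t=\mathbb I[s_t\in I]\,h_t(s_t),\qquad Y=\sum_{t:s_t\in I}w_t,\qquad D=\sum_t\big(H_t-\mathbb E[H_t\mid s_1,\dots,s_{t-1}]\big).
$$
Then $n\hat F(I)=Y-D$. Lemma 1 for the zero specialist gives
$$
\sum_tH_t^2\le2\sum_{t:s_t\in I}\big[(w_t-h_t(s_t))^2+w_t^2\big]\le4Y+\ln K.
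$$
Since $e^{x-x^2}\le1+x$ for $x\ge0$, successive conditioning shows that $\mathbb E\exp(\frac14D-\frac1{16}\sum_tH_t^2)\le1$. Therefore $\mathbb E\exp(-n\hat F(I)/4)\le K^{1/16}$.

Let $\Delta=\max_{I\in\mathcal I}(-\hat F(I))_+$. A union bound gives $\Pr[n\Delta>x]\le K^2e^{-x/4}$. Hence $\sqrt{\mathbb E\Delta^2}\le(8\ln K+6)/n$.

Now replace the cumulative sums of $\hat f$ at the cut points, starting from zero, by their running maximum. Each rises by an amount in $[0,\Delta]$. Spread each resulting increment over the units between consecutive cut points in proportion to $g$. The new map is non-negative, and each regional estimate has moved by at most $\Delta$. The triangle inequality in $L^2$ completes the proof. ∎

### A.4 A Hard Family of Regions

Both lower bounds come from one construction. We first analyze a random region that is weakly correlated with the labels. We then show that $k$ fixed regions reproduce its relevant moments, for every labeling strategy at once.

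We may assume that a procedure labels exactly $n$ distinct units, since it can ignore extra labels. Let $Q$ denote the labeled set.

**Lemma 2.** *Let $0<\gamma\le\frac1{10}$, $n\ge30$ and $k\ge n^{15/\gamma^2}$. Let $b\in(0,1)$ and $v=b(1-b)$. Suppose that $\frac1n\le p\le\frac1{10}$, $0<\theta\le\gamma v$, and*
$$
\frac{np\theta^2}{(1-p)v}=2(1-4\gamma)\ln k.\tag{7}
$$
*There is a problem with at most $k$ regions with the following property. Suppose that on weights in $\{0,1\}$ a procedure always outputs a map satisfying*
$$
\frac1v\sum_{s\in Q}\hat f(s)\big(w(s)-b\big)\le\sqrt\kappa\,\|\hat f\|_2,\tag{8}
$$
*and that*
$$
R:=\Big(\frac1{p^2\theta^2}+\frac{\kappa}{p(1-3p)}\Big)^{-1}>4n^{-3}.
$$
*Then for some $w\in\{0,1\}^\Omega$, some region $S$ and some $\xi\in\{\pm1\}$,*
$$
\operatorname{MSE}(S)\ge R-4n^{-3},\qquad\big|V(S)-p(b+\xi\theta)(1-b-\xi\theta)\big|\le2n^{-3}.
$$

*Proof.* Let $\Omega$ have $N=n^7$ units, with $g=1/N$.

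**Step 1: a random region.** Draw a uniform sign $\xi$ and independent $X_s\sim\text{Bernoulli}(p)$, and let $S=\{s:X_s=1\}$. Given $(X,\xi)$, draw independent weights
$$
w(s)\sim\text{Bernoulli}\Big(b+\xi\theta\,\frac{X_s-p}{1-p}\Big).\tag{9}
$$
Write $F_\xi=p(b+\xi\theta)$. Let $\mathcal T$ be the event that $|F(S)-F_\xi|\le n^{-3}$ and $|G(S)-p|\le n^{-3}$. Hoeffding's inequality gives $\Pr[\mathcal T^c]\le4e^{-2n}\le n^{-15}$.

For binary weights, $V=F-F^2/G$. Both partial derivatives of this function are at most one in absolute value on the convex set $\{0\le F\le G,\ G>0\}$. So on $\mathcal T$ the region is nonempty and the stated estimate for $V(S)$ holds.

A *record* $\tau$ is a set $Q$ of $n$ units with binary values $(y_s)_{s\in Q}$. Put $z_s=y_s-b$ on $Q$ and $z_s=0$ elsewhere. Let $P_0(\tau)$ be the probability of these values under independent $\text{Bernoulli}(b)$ labels. Under (9), their probability given $(X,\xi)$ is $P_0(\tau)\Lambda_\tau(X,\xi)$, where
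$$
\Lambda_\tau=\prod_{s\in Q}(1+U_s),\qquad U_s=\frac{\xi\theta(X_s-p)z_s}{(1-p)v},\qquad|U_s|\le\gamma.
$$
For each sign, $\mathbb E_X\Lambda_\tau=1$. Given the values in $\tau$, the sign is therefore still uniform. Given also $\xi$, the $X_s$ are independent with means $\pi_s=p(1+\xi\theta z_s/v)$.

**Step 2: posterior loss.** Let $Z=(X,-F_\xi)\in[-1,1]^{N+1}$ and $A_\tau=\mathbb E_{X,\xi}[\Lambda_\tau ZZ^\top]$. For a map $a\in\mathbb R^N$, put $u=(a,1)$ and $T=\sum_sa_sz_s/v$. Then $u^\top A_\tau u$ is the posterior mean of $(\langle a,X\rangle-F_\xi)^2$.

Splitting into variance and squared bias, and averaging over $\xi$, gives
$$
u^\top A_\tau u=\sum_sa_s^2\,\mathbb E_\xi[\pi_s(1-\pi_s)]+p^2\Big(\sum_sa_s-b\Big)^2+p^2\theta^2(1-T)^2.
$$
Since $\mathbb E_\xi\pi_s=p$ and $\mathbb E_\xi\pi_s^2\le2p^2$,
$$
u^\top A_\tau u\ge p(1-2p)\|a\|_2^2+p^2\theta^2(1-T)^2.\tag{10}
$$

**Step 3: fixing $k$ regions.** Define
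$$
\tilde\Lambda_\tau(X,\xi)=\Lambda_\tau\,\mathbb I[\Lambda_\tau\le k^{1-\gamma}]\,\Pr[\mathcal T\mid X,\xi,\ w|_Q=y].
$$
Draw $k$ independent copies $(X^j,\xi^j)$ of $(X,\xi)$, and set
$$
\hat A_\tau=\frac1k\sum_{j=1}^k\tilde\Lambda_\tau(X^j,\xi^j)\,Z^j(Z^j)^\top.
$$
Each entry of a summand has absolute value at most $k^{1-\gamma}$. Its second moment is also at most $k^{1-\gamma}$, because $\mathbb E\tilde\Lambda_\tau\le1$. By Bernstein's inequality, an entry of $\hat A_\tau$ differs from its mean by more than $n^{-11}$ with probability at most $2\exp(-k^\gamma n^{-22}/4)$.

There are at most $(2N)^n$ records, each with $(N+1)^2$ entries, and $k^\gamma\ge n^{150}$. By a union bound, some realization has every entry of every $\hat A_\tau$ within $n^{-11}$ of its mean. Fix this realization, and take the nonempty sets among $S_j=\{s:X_s^j=1\}$ as the regions. This choice does not depend on the procedure.

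**Step 4: the truncation is negligible.** Fix a deterministic procedure for this problem. Sums over $\tau$ below run over the records it can produce. It produces $\tau$ exactly when $w|_Q=y$, so $\sum_\tau P_0(\tau)=1$. Under $P_0$, its successive labels are independent $\text{Bernoulli}(b)$ variables.

Under independent $X_s$ and $y_s\sim\text{Bernoulli}(b)$, the variable $U_s$ has mean zero and variance $p\theta^2/((1-p)v)$, for either sign. For $|U|\le\gamma$, Taylor's theorem gives
$$
(1+U)^{1+\gamma}\le1+(1+\gamma)U+\frac{\gamma(1+\gamma)}{2(1-\gamma)}U^2.
$$
Multiplying over the $n$ labels and using (7),
$$
\sum_\tau P_0(\tau)\,\mathbb E\Lambda_\tau^{1+\gamma}\le\exp\Big(\frac{\gamma(1+\gamma)(1-4\gamma)}{1-\gamma}\ln k\Big)\le k^{\gamma(1-2\gamma)}.
$$

Let $\beta_\tau=\mathbb E[\Lambda_\tau-\tilde\Lambda_\tau]$. By Markov's inequality and Step 1,
$$
\sum_\tau P_0(\tau)\beta_\tau\le k^{-\gamma(1-\gamma)}k^{\gamma(1-2\gamma)}+\Pr[\mathcal T^c]\le2n^{-15}.
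$$
Call $\tau$ *good* if $\beta_\tau\le n^{-11}$. Good records have total $P_0$-probability at least $1-n^{-3}$.

**Step 5: loss on the fixed regions.** For a good record, $\hat A_\tau$ and $A_\tau$ differ entrywise by at most $2n^{-11}$. They therefore differ by at most $2(N+1)n^{-11}\le n^{-3}$ in operator norm.

Let $a$ be the procedure's output on $\tau$, and let $u_\tau=(a,1)$. Using (10) and $n^{-3}\le p^2$,
$$
u_\tau^\top\hat A_\tau u_\tau\ge p(1-3p)\|a\|_2^2+p^2\theta^2(1-T)^2-n^{-3}.
$$
By (8), $1\le|1-T|+\sqrt\kappa\|a\|_2$. The Cauchy–Schwarz inequality then shows that the first two terms sum to at least $R$. For records that are not good, $u_\tau^\top\hat A_\tau u_\tau\ge0$.

Choose $J$ uniformly from $\{1,\dots,k\}$, and draw $w$ from (9) with $(X^J,\xi^J)$. Then
$$
\mathbb E\Big[\mathbb I[\mathcal T]\big(\hat F(S_J)-F_{\xi^J}\big)^2\Big]\ge\sum_\tau P_0(\tau)\,u_\tau^\top\hat A_\tau u_\tau\ge(1-n^{-3})(R-n^{-3})\ge R-2n^{-3},
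$$
where we used $R\le1$. Averaging over internal randomness extends this bound to randomized procedures.

Hence some $(j,w)$ satisfying $\mathcal T$ has $\mathbb E(\hat F(S_j)-F_{\xi^j})^2\ge R-2n^{-3}$. Since $|F(S_j)-F_{\xi^j}|\le n^{-3}$, the triangle inequality in $L^2$ gives $\operatorname{MSE}(S_j)\ge R-4n^{-3}$. ∎

### A.5 Sharp Constants

In each proof we fix $\gamma\in(0,\frac1{10}]$, take the stated limit, and then let $\gamma\to0$. The condition $k\ge n^{15/\gamma^2}$ eventually holds whenever $\ln n\ll\ln k$.

*Proof of Claim 7.* The upper bound is Claim 3(a).

For the lower bound take $b=\frac12$, $v=\frac14$ and $\theta=\gamma/4$, and define $p$ by (7). Then $np=\Theta_\gamma(\ln k)$, so $p\to0$ and eventually $p\ge1/n$. Since $|w(s)-b|=\frac12$, every map satisfies (8) with $\kappa=4n$.

Put $x=p(1-3p)/(4n)$. Then
$$
R=\frac{x}{1+x/(p^2\theta^2)}\ge x-\frac{x^2}{p^2\theta^2}\ge\frac{p(1-3p)}{4n}-\frac1{\gamma^2n^2},
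$$
which eventually exceeds $4n^{-3}$. Lemma 2 supplies weights and a region with $V(S)\le p(\frac14-\theta^2)+2n^{-3}$ and
$$
n^2\operatorname{MSE}(S)-nV(S)\ge np\theta^2-\tfrac34np^2-\gamma^{-2}-o(1).
$$
By (7), $np\theta^2=\frac12(1-4\gamma)(1-p)\ln k$. The other terms are $o(\ln k)$. ∎

*Proof of Claim 8.* If $V(S)\ge n^{-1/2}$, Claim 5 gives
$$
\sqrt{\frac{\operatorname{MSE}(S)}{V(S)/n}}\le1+\sqrt{2\ell}+11\ell n^{-1/4}=\sqrt{(2+o(1))\ln k}.
$$

For the lower bound take $p=\gamma$ and $b=1-\gamma/\ln k$, and define $\theta$ by (7). Then $v\sim\gamma/\ln k$ and $(\theta/v)^2=O_\gamma((\ln k)^2/n)\to0$. So eventually $\theta\le\gamma v$.

Non-negativity enters only in verifying (8). Since $\hat f\ge0$ and $w(s)-b\le1-b$,
$$
\frac1v\sum_{s\in Q}\hat f(s)\big(w(s)-b\big)\le\frac1b\sum_{s\in Q}\hat f(s)\le\frac{\sqrt n}{b}\|\hat f\|_2.
$$
So we may take $\kappa=n/b^2$. Equation (7) gives $np\theta^2\le2\gamma$. For large $k$ it follows that
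$$
R=\frac{p^2\theta^2}{1+np\theta^2/(b^2(1-3p))}\ge\frac{2(1-4\gamma)(1-\gamma)}{1+4\gamma}\cdot\frac{pv\ln k}{n}.
$$
This is of order $1/n$, so the error $4n^{-3}$ in Lemma 2 is negligible.

Because $\theta=o(v)$, the region supplied by the lemma has $V(S)=(1+o(1))pv\sim\gamma^2/\ln k$. This eventually exceeds $n^{-1/2}$. Dividing the bound on $\operatorname{MSE}(S)$ by $V(S)/n$ proves the claim. ∎

*Proof of Claim 9.* Let $m=\lceil(\ln k)^3\rceil$. As $k\to\infty$, the pair $(m,k)$ lies in the regimes of Claims 7 and 8. Take either hard problem above for $m$ labels. Multiply its detector counts by $\rho=(m-m^{2/3})/n<1$. Add one unit that has detector count $1-\rho$ and weight zero, and lies in no region.

By Chebyshev's inequality, at most $m$ of the $n$ draws fall in the original units, with probability at least $1-m^{-1/3}$. This event does not depend on $w$. Condition on it, restrict the output to the original units, and divide by $\rho$. The result is an $m$-label procedure for the original problem, and it is non-negative if the given map is.

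Use primes for the enlarged problem. Then $V'(S)=\rho V(S)$ and $\operatorname{MSE}'(S)\ge(1-m^{-1/3})\rho^2\operatorname{MSE}(S)$. Uniformly in $n\ge m$,
$$
nV'(S)=(1-o(1))\,mV(S),\qquad n^2\operatorname{MSE}'(S)\ge(1-o(1))\,m^2\operatorname{MSE}(S).
$$

In the first problem $mV(S)=O_\gamma(\ln k)$, so the lower bound on the excess changes by $o(\ln k)$. In the second, the lower bound on the ratio changes by a factor $1-o(1)$, and $nV'(S)\sim\gamma^2(\ln k)^2$, which eventually exceeds $(\ln k)^{3/2}$. Choosing $\gamma$ small in terms of $\delta$ proves both parts. ∎
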